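\documentclass{amsart}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a discrepancy principle]{A short proof of a discrepancy
principle for equations with locally $\sigma$-inverse monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A solvable equation $F(u)=f$ with a locally $\sigma$-inverse monotone operator is
treated, for data with noise level $\delta$, by an explicit regularized iteration.
Hoang showed that the discrepancy reaches any level $C\delta^\zeta>\delta$ in
finitely many steps, provided that the regularization parameter decays slowly and
the step sizes are bounded below and adapted to a sufficiently large ball. We prove
this by two short inductions, without solving the regularized equation. The same
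estimates give his two companion theorems, including convergence to the
minimal-norm solution when $\zeta<1$ and the stopping index tends to infinity.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a Hilbert space and consider the equation
\begin{equation}\label{eq}
F(u)=f,
\end{equation}
where $F:H\to H$ is \emph{locally $\sigma$-inverse monotone}: to every $R>0$ there
corresponds $\sigma_R>0$ with
\begin{equation}\label{coco}
\langle F(u)-F(v),u-v\rangle\ge\sigma_R\|F(u)-F(v)\|^2,\qquad u,v\in B(0,R).
\end{equation}
Balls are closed, and in a complex space $\langle\cdot,\cdot\rangle$ stands for the
real part of the inner product. Such an operator is monotone, and it is Lipschitz
on every ball. We suppose that \eqref{eq} has a solution. The solutions then form a
closed convex set (see \cite{Ramm}), and $y$ denotes the one of minimal norm.

Given $f_\delta$ with $\|f_\delta-f\|\le\delta$, one computes
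\begin{equation}\label{scheme}
u_{n+1}=u_n-\gamma_n[F(u_n)+a_nu_n-f_\delta],\qquad n\ge0,
\end{equation}
and stops as soon as $\|F(u_n)-f_\delta\|\le C\delta^\zeta$. Schemes of this kind
belong to the theory of iterative regularization \cite{Bak}, and stopping rules of
discrepancy type for them were studied in \cite{BS,HR}. For operators satisfying
\eqref{coco}, and under conditions \eqref{a} and \eqref{steps} below with $R$
sufficiently large, Hoang \cite{H} proved that the iteration does stop. He also
proved that, for $\zeta<1$, the stopped iterates converge to $y$ if the stopping
index tends to infinity, and he gave sufficient conditions for the latter.

The only proof of these results known to us is the one in \cite{H}; a continuous
analogue appears in \cite{H2}. It rests on the solutions $V_n$ of
$F(V_n)+a_nV_n=f_\delta$. One shows that $\|V_n\|$ and $a_n\|V_n\|$ are monotone,
bounds the limit of the second sequence, and estimates $\|V_{n+1}-V_n\|$. Two
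recursions are then expanded into exponentially weighted sums, which are compared
with integrals and treated by L'Hospital's rule.

Our proof needs none of these steps. It consists of the two estimates
\[
\|u_n\|\le r_n:=\|u_0\|+2\|y\|+\frac{\delta}{a_n},\qquad
\|F(u_n)+a_nu_n-f_\delta\|\le\epsilon a_nr_n+Ka_n^2,
\]
which hold as long as $r_n\le R$, for any $\epsilon\in(0,1]$ and a suitable $K$.
Each is checked by induction. Although $r_n$ is unbounded, $a_nr_n$ tends to exactly
$\delta$. Hence the discrepancy is at most $(1+\epsilon)\delta+O(a_n)$, and the
iteration must stop.

Several ingredients are known. Lemma~\ref{contr} and the recursion behind
\eqref{rec} are in \cite{H}, and we prove them again. Comparing the iterates with a
solution and then estimating consecutive differences is the classical treatment of
Halpern's iteration \cite{Hal,Wit}. For exact data it is applied to Tikhonov
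regularized flows and iterations by Bo\c{t} and Nguyen \cite{BN} and by Chen
\cite{Chen}. Verifying a residual bound by induction is familiar from \cite{SS},
where the weights are of order $1/n$. The weak compactness argument in
Lemma~\ref{weak} is standard. What we add is the pair of bounds displayed above.
They accommodate noisy data, for which $F(u)=f_\delta$ may have no solution, and
their constants do not depend on the step sizes.

Theorems~\ref{main}, \ref{conv} and \ref{infty} below contain the theorems of
\cite{H} with the same numbers. The main one, Theorem~\ref{main}, uses only
Lemmas~\ref{contr}--\ref{barrier}. Its proof also gives a radius that serves for
all small $\delta$ when the initial elements are bounded.

\section{Auxiliary results}

Throughout, $a\in C^1[0,\infty)$ satisfies
\begin{equation}\label{a}
0<a(t)\searrow0,\qquad \nu(t):=\frac{|\dot a(t)|}{a^2(t)}\searrow0,
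\end{equation}
and, for some $R>0$, the parameters of \eqref{scheme} satisfy
\begin{equation}\label{steps}
0<h\le1,\qquad a_n=a(nh),\qquad
h\le\gamma_n\le\frac{2}{\sigma_R^{-1}+2a_n},\qquad n\ge0.
\end{equation}
Since $\nu$ is the derivative of $1/a$,
\begin{equation}\label{incr}
0\le\frac1{a_{n+1}}-\frac1{a_n}\le h\nu(nh)\le\nu(0).
\end{equation}
We write
\[
g_n:=F(u_n)+a_nu_n-f_\delta,\quad \psi_n:=\|g_n\|,\quad
\rho:=\|u_0\|+2\|y\|,\quad r_n:=\rho+\frac{\delta}{a_n}.
\]
The sequence $r_n$ is nondecreasing.

\begin{lemma}\label{contr}
Let $\alpha\ge0$ and $0<\gamma\le2/(\sigma_R^{-1}+2\alpha)$. Then
$1-\gamma\alpha>0$, and for $u,v\in B(0,R)$
\[
\|(1-\gamma\alpha)(u-v)-\gamma[F(u)-F(v)]\|\le(1-\gamma\alpha)\|u-v\|.
\]
\end{lemma}

\begin{proof}
With $q=1-\gamma\alpha$, the hypothesis reads $0<\gamma\le2\sigma_Rq$. By
\eqref{coco}, the square of the left side is at most
$q^2\|u-v\|^2-\gamma(2\sigma_Rq-\gamma)\|F(u)-F(v)\|^2$.
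\end{proof}

\begin{lemma}\label{ball}
If $r_n\le R$, then $\|u_i\|\le r_n$ for $0\le i\le n$, and
\begin{equation}\label{rec}
\psi_{i+1}\le(1-ha_{i+1})\psi_i+(a_i-a_{i+1})r_n,\qquad 0\le i<n.
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that $\|u_i-y\|\le r_n-\|y\|$ for $i\le n$. This is clear for
$i=0$. If it holds for some $i<n$, then $u_i,y\in B(0,R)$. Applying
Lemma~\ref{contr} to the first two terms of
\[
u_{i+1}-y=(1-\gamma_ia_i)(u_i-y)-\gamma_i[F(u_i)-F(y)]-\gamma_i(a_iy+f-f_\delta),
\]
we get
\[
\|u_{i+1}-y\|\le(1-\gamma_ia_i)\|u_i-y\|+\gamma_ia_i\Big(\|y\|+\frac\delta{a_i}\Big).
\]
The right side is a convex combination of two numbers not exceeding $r_n-\|y\|$.
This completes the induction and gives $\|u_i\|\le r_n$.

Next, $u_i-u_{i+1}=\gamma_ig_i$, so
\[
\gamma_i[g_{i+1}+(a_i-a_{i+1})u_i]
=(1-\gamma_ia_{i+1})(u_i-u_{i+1})-\gamma_i[F(u_i)-F(u_{i+1})].
\]
By Lemma~\ref{contr} with $\alpha=a_{i+1}\le a_i$, the right side has norm at most
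$(1-\gamma_ia_{i+1})\gamma_i\psi_i$. Dividing by $\gamma_i$ and using
$\gamma_i\ge h$ and $\|u_i\|\le r_n$, we obtain \eqref{rec}.
\end{proof}

\begin{lemma}\label{barrier}
Let $0<\epsilon\le1$. Choose $T\ge0$ with $\nu(T)\le\epsilon/2$, and put
\begin{equation}\label{K}
a_*:=a(T+1),\qquad K:=a_*^{-2}\big[\psi_0+a_0(\rho+\delta/a_*)\big].
\end{equation}
Then
\begin{equation}\label{key}
\psi_n\le\epsilon a_nr_n+Ka_n^2\qquad\text{whenever } r_n\le R.
\end{equation}
If $\nu(0)\le\epsilon/2$, then \eqref{key} also holds with $K=\psi_0/a_0^2$.
\end{lemma}

\begin{proof}
Fix $n$ with $r_n\le R$. We prove by induction that
\begin{equation}\label{ind}
\psi_i\le\epsilon a_ir_n+Ka_i^2,\qquad 0\le i\le n.
\end{equation}
If $ih\le T+1$, then $a_i\ge a_*$. Summing \eqref{rec}, with $i$ in the role of
$n$, gives $\psi_i\le\psi_0+a_0r_i\le Ka_*^2\le Ka_i^2$.

As $h\le1$, every remaining index has the form $i+1$ with $ih\ge T$. Put
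$\Delta=a_i-a_{i+1}$ and $q=1-ha_{i+1}>0$. By \eqref{incr} we have
$2\Delta\le\epsilon ha_ia_{i+1}$. Since $\epsilon\le1$, it follows that
\[
q\epsilon a_i+\Delta\le\epsilon a_i-\Delta\le\epsilon a_{i+1},\qquad
qa_i^2\le a_i^2-2a_i\Delta\le a_{i+1}^2.
\]
Thus \eqref{rec} and \eqref{ind} for $i$ yield
\[
\psi_{i+1}\le(q\epsilon a_i+\Delta)r_n+Kqa_i^2\le\epsilon a_{i+1}r_n+Ka_{i+1}^2.
\]
If $\nu(0)\le\epsilon/2$, this step is valid from $i=0$ on, and only
$\psi_0\le Ka_0^2$ is required.
\end{proof}

The last two lemmas are needed only for the passage to the limit $\delta\to0$.

\begin{lemma}\label{weak}
If $v_j\in B(0,R)$ and $F(v_j)\to f$, then $\liminf_j\|v_j\|\ge\|y\|$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\|v_j\|$ tends to the lower limit and $v_j$
converges weakly to some $z\in B(0,R)$. Then
\[
\sigma_R\|F(v_j)-F(z)\|^2\le\langle F(v_j)-F(z),v_j-z\rangle\to0,
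\]
because the first factor converges strongly and the second tends weakly to zero.
So $F(z)=f$, and $\|y\|\le\|z\|\le\lim_j\|v_j\|$.
\end{proof}

\begin{lemma}\label{norm}
For all $v\in H$ and $\alpha>0$ one has
$\alpha\|v\|\le\alpha\|y\|+\|F(v)+\alpha v-f\|$.
\end{lemma}

\begin{proof}
Let $w=v+[F(v)-f]/\alpha$. Monotonicity gives $\langle v-w,v-y\rangle\le0$, which
is the same as $\|2v-w-y\|\le\|w-y\|$. Hence
$2\|v\|\le\|w+y\|+\|w-y\|\le2\|w\|+2\|y\|$.
\end{proof}

\section{Main results}

\subsection{Existence of the stopping index}

\begin{theorem}\label{main}
Let $F$ be locally $\sigma$-inverse monotone, let \eqref{eq} be solvable, and let
$a(t)$ satisfy \eqref{a}. Let $C>0$, $\zeta\in(0,1]$, $\|f_\delta-f\|\le\delta$, and
\begin{equation}\label{start}
\|F(u_0)-f_\delta\|>C\delta^\zeta>\delta.
\end{equation}
There is a number $R_0$ with the following property. For every $R\ge R_0$ and all
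$h,\gamma_n$ satisfying \eqref{steps}, the iterates \eqref{scheme} admit a unique
index $n_\delta$ such that
\begin{equation}\label{stop}
\|F(u_{n_\delta})-f_\delta\|\le C\delta^\zeta,\qquad
\|F(u_n)-f_\delta\|>C\delta^\zeta\quad\text{for } 0\le n<n_\delta.
\end{equation}
Moreover, $\|u_n\|\le r_n\le R_0$ for $n\le n_\delta$. The number $R_0$ can be
chosen to remain bounded when $\delta$ decreases to zero and $u_0$ varies in a
bounded set.
\end{theorem}

\begin{remark}\label{order}
The radius restricts the step sizes through \eqref{steps}, so $R_0$ has to be found
before $h$ is chosen. The last assertion of the theorem allows one to keep the same
$R$, $h$ and $\gamma_n$ as $\delta\to0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\epsilon\in(0,1]$ with $(1+2\epsilon)\delta\le C\delta^\zeta$. Take $K$ from
\eqref{K} and set
\[
L:=2\rho+Ka_0,\qquad
R_0:=\rho+\frac L\epsilon+\delta\Big(\frac1{a_0}+\nu(0)\Big).
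\]
These numbers do not involve $R$, $h$ or $\gamma_n$. Let $R\ge R_0$. If $r_n\le R$,
then Lemmas~\ref{ball} and~\ref{barrier} and the identity $a_nr_n=\delta+\rho a_n$
give
\begin{equation}\label{disc}
\|F(u_n)-f_\delta\|\le\psi_n+a_nr_n\le(1+\epsilon)\delta+La_n.
\end{equation}
Let $N$ be the first index with $La_N\le\epsilon\delta$. Either $N=0$, or
$\delta/a_{N-1}<L/\epsilon$ and so $\delta/a_N\le L/\epsilon+\delta\nu(0)$ by
\eqref{incr}. In both cases $r_N\le R_0$. Therefore \eqref{disc} applies, and
\[
\|F(u_N)-f_\delta\|\le(1+2\epsilon)\delta\le C\delta^\zeta.
\]
The least index at which the discrepancy is at most $C\delta^\zeta$ is the unique
$n_\delta$ satisfying \eqref{stop}. For $n\le n_\delta\le N$ we have
$\|u_n\|\le r_n\le R_0$.

Finally, an $\epsilon$ that suits one $\delta$ suits every smaller one, since
$\zeta\le1$. If $u_0$ stays bounded, so do $\rho$ and
$\psi_0\le\|F(u_0)-f\|+a_0\|u_0\|+\delta$. Hence $K$, $L$ and $R_0$ stay bounded.
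\end{proof}

\subsection{Convergence of the stopped iterates}

In this subsection $\delta$ runs through a sequence tending to zero, and the
hypotheses of Theorem~\ref{main} hold for each of its terms, with the same $F$, $f$,
$a(t)$, $C$ and $\zeta$. The element $u_0$ may depend on $\delta$, but stays
bounded. We fix $R\ge\sup_\delta R_0$, and we fix $h$ and $\gamma_n$ satisfying
\eqref{steps}. In particular, $u_{n_\delta}\in B(0,R)$ and
$\|F(u_{n_\delta})-f\|\le C\delta^\zeta+\delta\to0$. By Lemma~\ref{weak},
\begin{equation}\label{lower}
\liminf_{\delta\to0}\|u_{n_\delta}\|\ge\|y\|.
\end{equation}

\begin{theorem}\label{conv}
In the setting just described, the following statements hold.
\begin{enumerate}
\item If $u_0$ is fixed, or converges as $\delta\to0$, then along every subsequence
on which $n_\delta$ has a finite limit, $u_{n_\delta}$ converges to a solution of
\eqref{eq}.
\item If $\zeta<1$ and $n_\delta\to\infty$, then $\|u_{n_\delta}-y\|\to0$.
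\end{enumerate}
\end{theorem}

\begin{proof}
(1) Along the subsequence, $n_\delta$ is eventually equal to some $N$. As $u_N$
depends continuously on $(u_0,f_\delta)$, it converges to some $u^\star$, and
$F(u^\star)=\lim F(u_N)=f$.

(2) Write $n=n_\delta$. By \eqref{stop} and \eqref{disc} at the index $n-1$, we have
$C\delta^\zeta<2\delta+La_{n-1}$. Since $L$ is bounded and $\zeta<1$, this forces
$\delta/a_{n-1}\to0$, and then $\delta/a_n\to0$ by \eqref{incr}. For each fixed
$\epsilon\in(0,1]$, Lemma~\ref{barrier} gives $\psi_n/a_n\le\epsilon R+Ka_n$, where
$K$ is bounded and $a_n\to0$. Hence $\psi_n/a_n\to0$.

Take the inner product of $a_nu_n=g_n+(f_\delta-f)-[F(u_n)-F(y)]$ with $u_n-y$. By
monotonicity, $\langle u_n,u_n-y\rangle\le2R(\psi_n+\delta)/a_n$. Consequently
\[
\|u_n-y\|^2=2\langle u_n,u_n-y\rangle+\|y\|^2-\|u_n\|^2
\le o(1)+\|y\|^2-\|u_n\|^2,
\]
and \eqref{lower} finishes the proof.
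\end{proof}

It remains to give conditions under which $n_\delta\to\infty$. As in \cite{H}, we
require that for each $\delta$
\begin{equation}\label{init}
\psi_0\le\theta\delta^\zeta\qquad\text{or}\qquad\psi_0\le\tfrac18a_0\|V_0\|,
\end{equation}
where $\theta\in(0,C)$ is fixed and $V_0$ satisfies $F(V_0)+a_0V_0=f_\delta$.

\begin{remark}\label{bounded}
Lemma~\ref{norm}, applied to $V_0$ and to $u_0$, shows that \eqref{init} implies
\begin{equation}\label{init2}
\psi_0\le\max\Big\{\theta\delta^\zeta,\frac{a_0\|y\|+\delta}8\Big\},\qquad
\|u_0\|\le\|y\|+\frac{\psi_0+\delta}{a_0}.
\end{equation}
Under \eqref{init} the boundedness of $u_0$ is therefore automatic. The further
hypothesis $a(0)\le2$ of \cite{H} will not be needed.
\end{remark}

\begin{theorem}\label{infty}
In the setting of this subsection, let $\zeta<1$ and $\nu(0)\le1/10$, and let
\eqref{init} hold. Then $n_\delta\to\infty$, and hence $u_{n_\delta}\to y$, as
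$\delta\to0$.
\end{theorem}

\begin{proof}
First, $y\ne0$. Otherwise $\langle F(u_0)-f,u_0\rangle\ge0$, so that
\[
\|F(u_0)-f_\delta\|\le\|F(u_0)-f+a_0u_0\|+\delta\le\psi_0+2\delta.
\]
By \eqref{init2}, the right side would be less than $C\delta^\zeta$ for small
$\delta$, contrary to \eqref{start}.

From \eqref{init2} we also get $\psi_0/a_0\le\frac18\|y\|+o(1)$ and
$\rho\le\frac{25}8\|y\|+o(1)$. Suppose that $n=n_\delta$ is bounded along a
subsequence. Then $a_n$ is bounded away from zero there, and $r_n=\rho+o(1)$.
Lemma~\ref{barrier} with $\epsilon=1/5$ and $K=\psi_0/a_0^2$ gives
\[
\|u_n\|\le\frac{\psi_n+C\delta^\zeta}{a_n}
\le\frac{\rho}5+\frac{\psi_0}{a_0}+o(1)\le\frac34\|y\|+o(1).
\]
This contradicts \eqref{lower}. So $n_\delta\to\infty$, and Theorem~\ref{conv}
applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bak}
A. B. Bakushinskii, Methods for the solution of monotone variational inequalities
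that are based on the principle of iterative regularization, USSR Comput. Math.
Math. Phys., 17, no.~6 (1977), 12--24.

\bibitem{BS}
A. Bakushinsky and A. Smirnova, A posteriori stopping rule for regularized fixed
point iterations, Nonlinear Anal., 64 (2006), 1255--1261.

\bibitem{BN}
R. I. Bo\c{t} and D.-K. Nguyen, Tikhonov regularization of monotone operator flows
not only ensures strong convergence of the trajectories but also speeds up the
vanishing of the residuals, arXiv:2406.00852 (2024).

\bibitem{Chen}
Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization,
arXiv:2605.30905 (2026).

\bibitem{Hal}
B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc., 73 (1967),
957--961.

\bibitem{H}
N. S. Hoang, An iterative scheme for solving equations with locally
$\sigma$-inverse monotone operators, arXiv:1002.4165 (2010).

\bibitem{H2}
N. S. Hoang, Dynamical systems method for solving nonlinear equations with locally
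H\"older continuous monotone operators, arXiv:1002.4162 (2010).

\bibitem{HR}
N. S. Hoang and A. G. Ramm, A new version of the Dynamical Systems Method (DSM) for
solving nonlinear equations with monotone operators, Differ. Equ. Appl., 1 (2009),
1--25.

\bibitem{Ramm}
A. G. Ramm, Dynamical systems method for solving operator equations, Elsevier,
Amsterdam, 2007.

\bibitem{SS}
S. Sabach and S. Shtern, A first order method for solving convex bilevel
optimization problems, SIAM J. Optim., 27 (2017), 640--660.

\bibitem{Wit}
R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math.,
58 (1992), 486--491.

\end{thebibliography}
\end{document}
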